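\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\newcommand{\psd}{\rk_{\mathrm{psd}}}
\newcommand{\kk}{\Bbbk}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[Magnitude-based lower bounds for positive semidefinite rank]{Magnitude-based lower bounds for the positive semidefinite rank of a nonnegative matrix}
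\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The positive semidefinite rank of a nonnegative matrix is the least $q$ for which its entries are inner products of positive semidefinite $(q\times q)$-matrices attached to its rows and columns. Lee and Theis showed that a lower bound which knows only the zero pattern cannot tell this rank from the ordinary rank.

We show that the two ranks remain indistinguishable when the modulus of every entry is known up to a factor $K$ that does not depend on the entries. We also determine how large $K$ has to be: for $(n\times n)$-matrices and ranks $34\le r\le n/2$, the optimal factor is $2^{2^{\Theta(rn)}}$.
\end{abstract}
\maketitle

\section{Introduction}

Unless stated otherwise, $\kk$ is $\RR$ or $\CC$. We write $X(k,\ell)$ for the entries of a matrix $X$, and $|X|^\alpha$ for the matrix with entries $|X(k,\ell)|^\alpha$. A \emph{positive semidefinite factorization} of size $q$ of a nonnegative $(m\times n)$-matrix $S$ consists of Hermitian positive semidefinite $(q\times q)$-matrices $A_k$, $B_\ell$ over $\kk$ with $S(k,\ell)=\tr(A_kB_\ell)$. The least possible size is the \emph{positive semidefinite rank} $\psd(S)$.

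This rank measures the size of semidefinite formulations of optimization problems~\cite{GPT}, as the nonnegative rank does for linear formulations~\cite{Yan}; see~\cite{FGPRT} for a survey. For the nonnegative rank, the support of the matrix already yields exponential lower bounds~\cite{FMPTW}. For the positive semidefinite rank, Lee and Theis~\cite{LT} proved that
\begin{equation}\label{eq:LT}
 \min\{\psd(T)\mid \supp T=\supp S,\ T\ge0\}=\min\{\rk(Y)\mid \supp Y=\supp S\}.
\end{equation}
The right-hand side is de Wolf's nondeterministic rank~\cite{dW}. Thus no support-based bound exceeds $\rk(S)$. Later lower bounds accordingly use the values of the entries. This is so for those of Lee, Wei and de Wolf~\cite{LWW}, for the superpolynomial bounds of Lee, Raghavendra and Steurer~\cite{LRS}, and for the recent, much stronger bounds in~\cite{OAI,KL}.

Between the support and the exact values lie the orders of magnitude of the entries. For $D\ge1$, we write $X\sim_D X'$ if
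\[
 D^{-1}|X(k,\ell)|\le|X'(k,\ell)|\le D\,|X(k,\ell)|\qquad\text{for all }k,\ell,
\]
and likewise for vectors and numbers. If the moduli of the entries of $S$ are known up to a factor $D$, the best possible lower bounds for the two ranks are
\[
 \psd^D(S):=\min\{\psd(T)\mid T\sim_D S,\ T\ge0\},\qquad
 \rk^D(S):=\min\{\rk(Y)\mid Y\sim_D S\}.
\]
Equation~\eqref{eq:LT} says that these agree once $D$ is large \emph{in terms of the entries of $S$}. Its proof gives no uniform bound: the entrywise square, which is the usual witness for the left-hand side, can be arbitrarily far from every multiple of $S$, even for fixed $m$ and $n$.

\begin{question*}
Can a lower bound that sees the order of magnitude of every entry do better for the positive semidefinite rank than for the rank?
\end{question*}

Up to a factor depending only on the format, it cannot.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $1\le r\le m\le n$, and put
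\[
 K:=2^{2^{\,c\,r\min\{n,\;m\log(2r)\}}}.
\]
For all nonnegative $(m\times n)$-matrices $S$ and all $D\ge1$,
\[
 \rk^D(S)\le r\ \Longrightarrow\ \psd^{KD}(S)\le r,
 \qquad
 \psd^D(S)\le r\ \Longrightarrow\ \rk^{KD}(S)\le r .
\]
\end{theorem}

Letting $D\to\infty$ gives back~\eqref{eq:LT} over $\RR$ and $\CC$. At the other end, $D=1$, every nonnegative matrix of rank $r$ is within a factor $K$ of a matrix of positive semidefinite rank at most $r$, however widely its entries are spread. Note that $K$ stays bounded as the number of columns grows. The factor is large, but it has to be, in both implications.

\begin{theorem}\label{thm:sharp}
Let $n\ge2000$, $34\le r\le n/2$, and $D:=2^{2^{rn/4000}}$. There are nonnegative $(n\times n)$-matrices $S$ and $S'$ with
\[
 \rk(S)=r<\psd^D(S)\qquad\text{and}\qquad\psd(S')\le r<\rk^D(S').
\]
\end{theorem}

So for square matrices in this range the optimal $K$ satisfies $\log\log K=\Theta(rn)$. For rectangular matrices with $m\ge2000$ and $34\le r\le m/2$, adding zero columns shows that our bound on $\log\log K$ is optimal up to a factor $O(\log r)$.

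We are not aware of an earlier uniform version of~\eqref{eq:LT}. Section~\ref{sec:fact} explains the connection with amoebas, on which the proof of Theorem~\ref{thm:main} rests. In Section~\ref{sec:kap} we give a non-archimedean counterpart with no loss at all, which identifies the tropical version of the positive semidefinite rank as the Kapranov rank.

\section{Factorizations and amoebas}\label{sec:fact}

The standard way to obtain a positive semidefinite factorization from an ordinary one is to square it. If $Z(k,\ell)=u_k^*v_\ell$, then $|Z(k,\ell)|^2=\tr(u_ku_k^*\,v_\ell v_\ell^*)$.

\begin{lemma}[see~\cite{FGPRT,GG}]\label{lem:square}
For every matrix $Z$ over $\kk$, we have $\psd(|Z|^2)\le\rk(Z)$.
\end{lemma}

The \emph{amoeba} of a variety is its image under the coordinatewise map $\log|\cdot|$. Goucha and Gouveia~\cite{GG} pointed out that Lemma~\ref{lem:square} links the positive semidefinite rank to the amoeba of the matrices of rank at most $r$. Squaring dilates this amoeba by a factor $2$, so we have to show that it is close to its own dilates.

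It is classical that amoebas look like cones on a large scale~\cite{Ber}; see~\cite{Ale} for real semialgebraic sets. For complex hypersurfaces, explicit distance estimates are given in~\cite{AKNR}. We need an estimate in high codimension, valid for real points, and with the right dependence on the number of parameters. This is Lemma~\ref{lem:flow} below.

Two elementary facts will be used repeatedly. The first allows us to assume general position. The second is a standard anti-concentration bound, in which $\|g\|_\infty$ denotes the largest modulus of a coefficient of $g$.

\begin{lemma}\label{lem:limit}
Suppose that $X_j\to X$, and that $Y_j\sim_LX_j$ with $\rk Y_j\le r$. Then there is $Y\sim_LX$ with $\rk Y\le r$.
\end{lemma}

\begin{proof}
The sequence $(Y_j)$ is bounded. Take an accumulation point.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $g$ be a multilinear form with complex coefficients in $d$ vectors of length $r$. Substitute independent uniformly random vectors from $[-1,1]^r$. Then $|g|\le r^d\|g\|_\infty$, and for $\delta>0$ the probability that $|g|<\delta^d\|g\|_\infty$ is at most $d\delta$.
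\end{lemma}

\begin{proof}
The upper bound is clear. For $d=1$, fix all variables except one with a largest coefficient. The event confines this variable to an interval of length at most $2\delta$. For general $d$, substitute the vectors one at a time. By the linear case, each substitution shrinks the largest coefficient below $\delta$ times its previous value with probability at most $\delta$.
\end{proof}

\section{Kapranov ranks}\label{sec:kap}

In this section, $\kk$ may be any subfield of $\CC$ that is closed under conjugation. Let $\FF$ be the field of Puiseux series in $t$ over $\kk$, with conjugation acting on the coefficients. The valuation $\val$ of a series is its least exponent, and $\val0=\infty$. A series is \emph{nonnegative} if it is zero, or has real coefficients of which the first nonzero one is positive. A Hermitian matrix $A$ over $\FF$ is positive semidefinite if $x^*Ax$ is nonnegative for all $x$. This defines $\psd$ over $\FF$.

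\begin{definition}[\cite{DSS}]
The \emph{Kapranov rank} of a matrix $W$ with entries in $\QQ\cup\{\infty\}$ is the least rank of a matrix $Y$ over $\FF$ with $\val Y=W$.
\end{definition}

\begin{proposition}\label{prop:kap}
For every such $W$, the Kapranov rank of $W$ equals
\[
 \min\{\psd(T)\mid \val T=W,\ T\ge0\}.
\]
\end{proposition}

For the nonnegative rank, the corresponding minimum is the Barvinok rank of~\cite{DSS}, because sums of nonnegative series have no cancellation. Shitov~\cite{Shi} used this connection to prove lower bounds. When $W$ has only the entries $0$ and $\infty$, the Barvinok and Kapranov ranks become the Boolean and the nondeterministic rank. Hence the parallel that Lee and Theis draw between these two persists for arbitrary valuations.

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:kap}}

Let $1\le r\le m\le n$. All implied constants are absolute. The theorem rests on four lemmas. The first is a quantitative form of the argument with generic vectors in~\cite{LT}.

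\begin{lemma}\label{lem:root}
If $T$ is a nonnegative $(m\times n)$-matrix with $\psd(T)\le r$, then there is $Y\sim_L|T|^{1/2}$ over $\kk$ with $\rk Y\le r$. One may take
\textup{(a)} $L=16m^2n^2r$, or \textup{(b)} $L=2^{O(rm)}$.
\end{lemma}

\begin{lemma}\label{lem:power}
If $Y$ is an $(m\times n)$-matrix over $\kk$ with $\rk Y\le r$, and $\frac12\le\alpha\le2$, then there is $Z\sim_L|Y|^\alpha$ over $\kk$ with $\rk Z\le r$. One may take
\textup{(a)} $\log L=2^{O(rn)}$, or \textup{(b)} $\log L=(2r)^{O(rm)}$.
\end{lemma}

In the other two lemmas, $f_1,\dots,f_s\in\ZZ[x_1,\dots,x_N]$ have degree at most $d$ and satisfy $\|f_i\|_1\le\Lambda$. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients, $d\ge1$ and $\Lambda\ge2$. We put
\[
 \mathcal X:=\{x\in\RR^N\mid f_i(x)\ne0\text{ for all }i\},\qquad
 \varphi(x):=\bigl(\log|f_i(x)|\bigr)_{i=1}^s,
\]
and $\beta:=(d+1)^{c_0N}\log\Lambda$ for a sufficiently large absolute constant $c_0$. Note that $\beta$ does not depend on $s$.

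\begin{lemma}\label{lem:flow}
Suppose that $x_1,\dots,x_N$ are among the $f_i$. For all $x\in\mathcal X$ and $\alpha>0$ there is $x'\in\mathcal X$ with
$\|\varphi(x')-\alpha\varphi(x)\|_\infty\le2\beta\,|\alpha-1|$.
\end{lemma}

\begin{lemma}\label{lem:crit}
If $x^\circ\in\mathcal X$ and $\lambda\in\RR^s$ satisfy $\sum_i\lambda_i\nabla f_i(x^\circ)/f_i(x^\circ)=0$, then
\[
 \Bigl|\sum_i\lambda_i\log|f_i(x^\circ)|\Bigr|\le\beta\,\|\lambda\|_1 .
\]
\end{lemma}

Theorem~\ref{thm:main} follows from the first two lemmas. Let $L_1$ and $L_2$ be the smaller of the two constants in Lemma~\ref{lem:root} and Lemma~\ref{lem:power}, respectively. If $Y\sim_DS$ has rank at most $r$, take $Z\sim_{L_2}|Y|^{1/2}$ of rank at most $r$. Then $|Z|^2\sim_{L_2^2D}S$, and Lemma~\ref{lem:square} applies. If $T\sim_DS$ has $\psd(T)\le r$, take first $Y\sim_{L_1}|T|^{1/2}$ and then $Z\sim_{L_2}|Y|^2$, both of rank at most $r$. Then $Z\sim_{L_1^2L_2D}S$. Finally, $L_1^2L_2^2\le K$ if $c$ is large enough.

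We now prove the lemmas, postponing the parts~(b) to Section~\ref{sec:wide}.

\begin{proof}[Proof of Lemma~\ref{lem:root}(a)]
Let $A_k,B_\ell$ be a factorization of size $r$, and let
\[
 g_{k\ell}(\xi,\eta):=\xi^\top A_k^{1/2}B_\ell^{1/2}\eta .
\]
The squared moduli of the coefficients of $g_{k\ell}$ add up to $T(k,\ell)$. Hence
\[
 T(k,\ell)^{1/2}/r\le\|g_{k\ell}\|_\infty\le T(k,\ell)^{1/2}.
\]
Lemma~\ref{lem:anti} with $\delta=1/(4mn)$ and a union bound give vectors $\xi_k,\eta_\ell$ such that
\[
 \delta^2\|g_{k\ell}\|_\infty\le|g_{k\ell}(\xi_k,\eta_\ell)|\le r^2\|g_{k\ell}\|_\infty\qquad\text{for all }k,\ell.
\]
Put $Y(k,\ell):=g_{k\ell}(\xi_k,\eta_\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}(a)]
Write $Y=UV$ with $U\in\kk^{m\times r}$ and $V\in\kk^{r\times n}$. Let $x$ be the vector of real coordinates of $(U,V)$, so that $N\le4rn$. As the $f_i$ we take these coordinates and the polynomials $|(UV)(k,\ell)|^2$, with $d=4$ and $\Lambda=8r^2$. By Lemma~\ref{lem:limit} we may assume $x\in\mathcal X$. Lemma~\ref{lem:flow} gives $(U',V')$ with $U'V'\sim_L|Y|^\alpha$, where $\log L=\beta=2^{O(rn)}$.
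\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The vectors $\lambda$ in Lemma~\ref{lem:crit} are exactly those orthogonal to the image of the differential of $\varphi$ at $x^\circ$. By the duality of the $\ell_1$- and $\ell_\infty$-norms, for every $x\in\mathcal X$ the vector $\varphi(x)$ is therefore within $\ell_\infty$-distance $\beta$ of the image of $\dd\varphi_x$. In particular there is $v\in\RR^N$ with
\[
 \|\dd\varphi_x(v)-\varphi(x)\|_\infty<2\beta .
\]
This condition is open in $x$ and convex in $v$. A partition of unity thus yields a smooth vector field on $\mathcal X$ that satisfies it everywhere.

Let $x(t)$ be the maximal integral curve with $x(0)=x$, and let $w(t):=\varphi(x(t))$. Then $\|(e^{-t}w(t))'\|_\infty\le2\beta e^{-t}$. For positive and negative $t$ it follows that
\[
 \|w(t)-e^tw(0)\|_\infty\le2\beta\,|e^t-1| .
\]
Since the coordinates are among the $f_i$, the map $\varphi\colon\mathcal X\to\RR^s$ is proper. So on bounded time intervals the curve stays in a compact subset of $\mathcal X$, and hence it exists for all $t$. Take $x':=x(\log\alpha)$.
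\end{proof}

It remains to prove Lemma~\ref{lem:crit}. We regard the critical value as a function of $\lambda$. Its partial derivatives are the numbers $\log|f_i|$. These are unbounded, but as logarithms of algebraic functions they are integrable along segments. The set of all critical pairs $(x,\lambda)$, on which we work, is known in algebraic statistics as the likelihood correspondence~\cite{HS}.

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
The hypothesis is a system of $N$ homogeneous linear equations for $\lambda$. Every solution is a sum of solutions of minimal support whose signs agree with its own. These have at most $N+1$ nonzero entries, and their $\ell_1$-norms add up. We may therefore assume $s\le N+1$ and $\|\lambda\|_1=1$.

\smallskip\noindent\emph{Step 1: parametrizing the critical pairs.}
Let $M:=s+2N\le3N+1$. Append the polynomials $f_{s+j}:=x_j-1$ and $f_{s+N+j}:=x_j$, for $j=1,\dots,N$. In the $M$ variables $z=(x,\mu_1,\dots,\mu_{s+N})$, define
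\[
 \mu_{s+N+j}:=-\sum_{i\le s+N}\mu_i\,\partial_jf_i(x),\qquad
 \psi_i(z):=\mu_if_i(x)\quad(i=1,\dots,M).
\]
Then, identically in $z$,
\begin{equation}\label{eq:crit}
 \sum_{i=1}^M\mu_i\nabla f_i(x)=0 .
\end{equation}
All $\psi_i$ and $f_i$ have degree at most $d+1$ and $\ell_1$-norm at most $\Lambda_1:=Md\Lambda$.

The Jacobian determinant of $\psi=(\psi_1,\dots,\psi_M)$ is not the zero polynomial. Indeed, where $\mu_1=\dots=\mu_s=0$, the Jacobian matrix is block triangular. Its diagonal blocks are the numbers $f_i(x)$, $i\le s$, and the Jacobian matrices of the maps
\[
 (x_j,\mu_{s+j})\mapsto\bigl(\mu_{s+j}(x_j-1),\,-\mu_{s+j}x_j\bigr),
\]
which have determinant $-\mu_{s+j}$.

With the convention $0\log0=0$, the function
\[
 H(z):=\sum_{i=1}^M\mu_if_i(x)\log|f_i(x)|
\]
is continuous on $\RR^M$. Let $z^\circ$ be given by $x=x^\circ$, $\mu_i=\lambda_i/f_i(x^\circ)$ for $i\le s$, and $\mu_{s+1}=\dots=\mu_{s+N}=0$. Then $\psi(z^\circ)=(\lambda,0)$, and $H(z^\circ)$ is the number we have to bound. By continuity, it suffices to show $|H(z^1)|\le\beta$ for all real points $z^1$ at which $\|\psi\|_\infty\le2$ and at which the Jacobian determinant and all $f_i$ are nonzero.

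\smallskip\noindent\emph{Step 2: bounding $\log|f_i|$ in terms of $\psi$.}
Let $E:=2(M+1)(d+1)^M$. For each $i$ we seek a nonzero $P_i\in\ZZ[y_1,\dots,y_M,w]$ of degree at most $E$ with $P_i(\psi(z),f_i(x))=0$ identically. This is a homogeneous linear system with integer coefficients of modulus at most $\Lambda_1^E$. It has $u:=\binom{E+M+1}{M+1}\le4^E$ unknowns, and the number of equations is at most
\[
 \binom{(d+1)E+M}{M}\le(d+1)^M\binom{E+M}{M}\le\frac u2 .
\]
Siegel's lemma~\cite[Lemma~2.9.1]{BG} states that $v<u$ homogeneous linear equations in $u$ unknowns, with integer coefficients bounded by $A\ge1$, have a nonzero integer solution bounded by $(uA)^{v/(u-v)}$. So $P_i$ exists, with $\|P_i\|_1\le(16\Lambda_1)^E$.

After dividing by a power of $w$, we may write $P_i=\sum_{j=0}^{e_i}c_{ij}(y)w^j$ with $c_{i0}\ne0$ and $c_{ie_i}\ne0$. Put
\[
 Q:=\prod_{i=1}^Mc_{i0}c_{ie_i},\qquad\Delta:=2ME\ge\deg Q,\qquad R:=(48\Lambda_1)^E .
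\]
If $Q(y)\ne0$, all roots $w$ of $P_i(y,\cdot)$ are nonzero. If moreover $\|y\|_\infty\le3$, then $\sum_j|c_{ij}(y)|\le R$, so these roots satisfy $|c_{i0}(y)|/R\le|w|\le R/|c_{ie_i}(y)|$. Hence, for all $z\in\CC^M$ with $\|\psi(z)\|_\infty\le3$ and $Q(\psi(z))\ne0$,
\begin{equation}\label{eq:logs}
 \sum_{i=1}^M\bigl|\log|f_i(x)|\bigr|\le2M\log R-\log|Q(\psi(z))| .
\end{equation}

\smallskip\noindent\emph{Step 3: integrating along a segment.}
Every complex polynomial $g$ of degree at most $\Delta$ with $g(0)\ne0$ satisfies
\begin{equation}\label{eq:int}
 \int_0^1\log|g(t)|\,\dd t\ge\log|g(0)|-2\Delta .
\end{equation}
To see this, write $g(t)=g(0)\prod_j(1-\theta_jt)$ and use $|1-\theta t|\ge|1-|\theta|t|$. The integral $\int_0^1\log|1-at|\,\dd t$ is at least $-1$ for $0\le a\le1$, and at least $-2/a$ for $a\ge1$.

Choose $y^0\in\{0,1/\Delta,\dots,1\}^M$ with $Q(y^0)\ne0$. Since $Q$ has integer coefficients, $|Q(y^0)|\ge\Delta^{-\Delta}$. Put
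\[
 \Gamma:=2M\log R+\Delta\log\Delta,\qquad y^1:=\psi(z^1),\qquad y(t):=y^0+t(y^1-y^0).
\]
By the inverse function theorem, there is a holomorphic germ $z(t)=(x(t),\mu(t))$ with $z(1)=z^1$ and $\psi(z(t))=y(t)$. Its coordinates are algebraic functions of $t$, so they have finitely many singular points. Also, $Q(y(t))$ has finitely many zeros. The germ therefore continues to a strip $0<\operatorname{Im}t<\eps_0$ on which $Q(y(t))\ne0$, and on which consequently all $f_i(x(t))$ are nonzero.

On the union of this strip and a small disc around $1$, choose holomorphic logarithms, and let
\[
 G(t):=\sum_iy_i(t)\log f_i(x(t)).
\]
We have $\operatorname{Re}G(1)=H(z^1)$. Since $y_i(t)/f_i(x(t))=\mu_i(t)$, equation~\eqref{eq:crit} gives
\[
 G'(t)=\sum_i(y_i^1-y_i^0)\log f_i(x(t)).
\]
The numbers $y^1_i-y^0_i$ are real and of modulus at most $3$. For small $\eps>0$ and $0\le t\le1$, we have $\|y(t+\ii\eps)\|_\infty\le3$. So~\eqref{eq:logs} and~\eqref{eq:int} yield
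\[
 |\operatorname{Re}G(1+\ii\eps)-\operatorname{Re}G(\ii\eps)|
 \le3\bigl(2M\log R-\log|Q(y(\ii\eps))|+2\Delta\bigr).
\]
Let $\eps\to0$. The limit of the right-hand side is at most $3\Gamma+6\Delta$. By~\eqref{eq:logs}, the algebraic functions $f_i(x(\ii\eps))$ stay bounded and bounded away from $0$. Hence they converge, and so do their logarithms. As $y^0\in[0,1]^M$, \eqref{eq:logs} shows that $\operatorname{Re}G(\ii\eps)$ has a limit of modulus at most $\Gamma$. We conclude that
\[
 |H(z^1)|\le4\Gamma+6\Delta\le(d+1)^{O(N)}\log\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kap}]
Here the flow of Lemma~\ref{lem:flow} is replaced by the automorphisms $\sigma_\alpha\colon t\mapsto t^\alpha$ of $\FF$, for positive rational $\alpha$. They multiply valuations by $\alpha$ and preserve ranks. The rest follows the pattern of~\cite{LT}.

If $\val Y=W$, let $Z:=\sigma_{1/2}(Y)$ and $T(k,\ell):=Z(k,\ell)\overline{Z(k,\ell)}$. Then $\val T=W$, and $\psd(T)\le\rk Y$ as in Lemma~\ref{lem:square}.

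Conversely, let $A_k,B_\ell$ be a factorization of size $q$ of a matrix $T$ with $\val T=W$. Diagonalizing by congruence, write $A_k=\sum_ia_{ki}u_{ki}u_{ki}^*$ and $B_\ell=\sum_jb_{\ell j}v_{\ell j}v_{\ell j}^*$ with positive $a_{ki},b_{\ell j}$. After moving powers of $t$ into the vectors, these scalars have valuation $0$. There is no cancellation among nonnegative series, so
\[
 W(k,\ell)=2\min_{i,j}\val(u_{ki}^*v_{\ell j}).
\]
For rational $\xi_{ki},\eta_{\ell j}$, the matrix $Z(k,\ell):=(\sum_i\xi_{ki}u_{ki})^*(\sum_j\eta_{\ell j}v_{\ell j})$ has rank at most $q$, and $\val Z\ge W/2$. If $W(k,\ell)<\infty$, the coefficient of $t^{W(k,\ell)/2}$ in $Z(k,\ell)$ is a nonzero polynomial in $\xi,\eta$. For a generic choice none of these polynomials vanishes, and then $\val\sigma_2(Z)=W$.
\end{proof}

\subsection{The case of many columns}\label{sec:wide}

To remove the dependence on $n$, we use that the magnitudes of the vectors in a linear space are governed by the magnitudes of its Pl\"ucker coordinates, a principle familiar from tropical linear spaces. For $U\in\kk^{m\times r}$ and a set $I$ of $r$ rows, $U_I$ denotes the corresponding square submatrix.

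\begin{lemma}\label{lem:transfer}
Let $\frac12\le\alpha\le2$, and let $U,U'\in\kk^{m\times r}$ satisfy $0\ne\det U'_I\sim_L|\det U_I|^\alpha$ for all $I$. For every $y$ without zero entries in the column space of $U$, there is $y'$ in the column space of $U'$ with $y'\sim_{2mr^2L^2}|y|^\alpha$.
\end{lemma}

\begin{proof}
Choose $I$ maximizing $|\det U_I|/\prod_{i\in I}|y_i|$. Let $C:=UU_I^{-1}$ and $C':=U'(U'_I)^{-1}$, with columns indexed by $I$. For $k\in I$, the $k$th rows of $C$ and $C'$ are the same unit vector. For $k\notin I$, Cramer's rule gives $|C(k,i)|=|\det U_{I-i+k}|/|\det U_I|$, and likewise for $C'$. Thus $C'\sim_{L^2}|C|^\alpha$, and $|C(k,i)y_i|\le|y_k|$ by the choice of $I$. Since $y_k=\sum_iC(k,i)y_i$, we get
\[
 |y_k|/r\le\max_i|C(k,i)y_i|\le|y_k| .
\]
So the linear forms $g_k(\xi):=\sum_{i\in I}C'(k,i)|y_i|^\alpha\xi_i$ satisfy
\[
 r^{-2}L^{-2}|y_k|^\alpha\le\|g_k\|_\infty\le L^2|y_k|^\alpha .
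\]
By Lemma~\ref{lem:anti}, some $\xi$ has $\|g_k\|_\infty/(2m)\le|g_k(\xi)|\le r\|g_k\|_\infty$ for all $k$. Put $y'_k:=g_k(\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}(b)]
By Lemma~\ref{lem:limit}, we may assume that all $A_k$ and $B_\ell$ are positive definite. For $\xi=(\xi_1,\dots,\xi_m)\in([-1,1]^r)^m$, let $U(\xi)$ be the matrix with rows $\xi_k^\top A_k^{1/2}$. Each $g_I(\xi):=\det U(\xi)_I$ is a nonzero multilinear form in $r$ vectors. Let $\delta:=1/(r2^{m+2})$, and call $\xi$ \emph{good} if $|g_I(\xi)|\ge\delta^r\|g_I\|_\infty$ for all $I$. By Lemma~\ref{lem:anti}, a random $\xi$ is good with probability at least $3/4$, and the minors belonging to two good choices agree up to a factor $(r/\delta)^r=2^{O(rm)}$. Fix a good $\xi^0$.

Consider one column $\ell$, and the forms $g_{k\ell}$ from part~(a). With probability at least $1/2$, random $\xi$ and $\eta$ satisfy $|g_{k\ell}(\xi_k,\eta)|\ge(4m)^{-2}\|g_{k\ell}\|_\infty$ for all $k$. So there is a good $\xi$ for which the column space of $U(\xi)$ contains a vector within a factor $16m^2r$ of the $\ell$th column of $|T|^{1/2}$. Lemma~\ref{lem:transfer} with $\alpha=1$ replaces it by a vector in the column space of $U(\xi^0)$, at the cost of a factor $2^{O(rm)}$. These vectors are the columns of $Y$.
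\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}(b)]
Write $Y=UV$ as before. This time, let $x$ consist of the real coordinates of $U$ only, so that $N\le2rm$. As the $f_i$ we take these coordinates and the polynomials $|\det U_I|^2$, with $d=2r$ and $\Lambda=(2^rr!)^2$. Then $\beta=(2r)^{O(rm)}$. By Lemma~\ref{lem:limit}, we may assume that $x\in\mathcal X$ and that $Y$ has no zero entry. Lemma~\ref{lem:flow} gives $U'$ with $\det U'_I\sim_{e^\beta}|\det U_I|^\alpha$ for all $I$. Apply Lemma~\ref{lem:transfer} to each column of $Y$.
\end{proof}

\subsection{A corollary}

Since $K$ does not depend on $S$, Theorem~\ref{thm:main} gives an exact identity for arbitrary families. For a family with one member it is~\eqref{eq:LT}.

\begin{corollary}
For every nonempty set $\mathcal S$ of nonnegative $(m\times n)$-matrices,
\[
 \lim_{D\to\infty}\ \max_{S\in\mathcal S}\ \psd^D(S)=\lim_{D\to\infty}\ \max_{S\in\mathcal S}\ \rk^D(S).
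\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:sharp}}

We construct a matrix in which a certain cross-ratio is forced to have a fixed, very large value $\tau$. It can then be neither close to $\tau^{1/2}$ nor close to $\tau^2$. Producing such a value by repeated squaring in an incidence configuration is an idea of Goodman, Pollack and Sturmfels~\cite{GPS}. It gives a number of squarings linear in $n$. To reach the order $rn$, we superimpose $\Theta(r)$ configurations on the same rows and columns. They are kept apart by weights with quadratic exponents, as in Strassen's degeneration of matrix multiplication~\cite{Str}. Negative entries are removed by a variant of the Lawrence construction (see~\cite{Zie}).

There are two lemmas. Given real matrices $U,V$, we call a pair of complex matrices $U',V'$ an \emph{$(\alpha,D)$-copy} of $(U,V)$ if
\[
 U'\sim_D|U|^\alpha,\qquad V'\sim_{D^4}|V|^\alpha,\qquad U'V'\sim_D|UV|^\alpha .
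\]

\begin{lemma}\label{lem:encode}
Let $U\ge0$ have $\rho$ columns, and let $V$ be real with $UV\ge0$. Write $V=V_+-V_-$, where $V_+,V_-\ge0$ have disjoint supports. The nonnegative matrix
\[
 S_0:=\begin{pmatrix}I_\rho&0&V_-\\ I_\rho&I_\rho&V_+\\0&U&UV\end{pmatrix}
\]
has rank $2\rho$. If $\alpha>0$ and some complex $Y\sim_D|S_0|^\alpha$ has rank at most $2\rho$, then $(U,V)$ has an $(\alpha,D)$-copy.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $h,p\ge1$ be integers, and $\tau:=2^{2^{hp}}$. For $\eps>0$ there are real matrices $U_\eps\ge0$ and $V_\eps$ with $U_\eps V_\eps\ge0$, such that the following hold.
\begin{enumerate}[\rm(a)]
\item $U_\eps$ has $11h+6$ columns, and $U_\eps V_\eps$ has at most $6p+17h$ rows and at most $6p+17h$ columns.
\item If $\alpha>0$ and $D\ge1$ satisfy $D^4<\tau^{|\alpha-1|}$, then $(U_\eps,V_\eps)$ has no $(\alpha,D)$-copy once $\eps$ is small enough.
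\end{enumerate}
\end{lemma}

To deduce Theorem~\ref{thm:sharp}, let $h:=\lfloor r/34\rfloor$, $p:=\lfloor n/24\rfloor$ and $\rho:=11h+6$. Then $2\rho\le r$ and $r+6p+17h\le n$. Form $S_0$ from $(U_\eps,V_\eps)$, take its direct sum with $I_{r-2\rho}$, and add zero rows and columns. This gives a nonnegative $(n\times n)$-matrix $S$ of rank $r$. Let $S':=|S|^2$, so that $\psd(S')\le r$. The assumptions on $n$ and $r$ imply
\[
 hp\ge\frac{rn}{3264}\ge\frac{rn}{4000}+3,\qquad\tau\ge D^8,\qquad D_1:=16n^5\sqrt D<D .
\]
So for small $\eps$, the pair $(U_\eps,V_\eps)$ has neither a $(\frac12,D_1)$-copy nor a $(2,D)$-copy. If $\psd^D(S)\le r$, then Lemma~\ref{lem:root}(a) gives $Y\sim_{D_1}|S|^{1/2}$ of rank at most $r$. If $\rk^D(S')\le r$, then there is $Y\sim_D|S|^2$ of rank at most $r$. In either case $Y$ is block diagonal, and its block in the position of $S_0$ has rank at most $2\rho$. This contradicts Lemma~\ref{lem:encode}.

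\begin{proof}[Proof of Lemma~\ref{lem:encode}]
The first $2\rho$ rows of $S_0$ are independent. The third block row is $U$ times the difference of the second and the first. So the rank is $2\rho$. The matrix $Y$ has the form
\[
 \begin{pmatrix}E_1&0&Y_-\\E_2&E_3&Y_+\\0&U'&W'\end{pmatrix}
\]
with $E_1,E_2,E_3\sim_DI_\rho$. Its first $2\rho$ rows are independent, so they span its row space. This forces $W'=U'V'$, where $V':=E_3^{-1}(Y_+-E_2E_1^{-1}Y_-)$. Since $Y_+$ and $Y_-$ have disjoint supports, $V'\sim_{D^4}|V|^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We describe the rows of $U_\eps$ and the columns of $V_\eps$. At first they have $3h+2$ coordinates. For $1\le s\le h$, the coordinates $(s,1),(s,2),(s,3)$ form \emph{slot} $s$. Slots $0$ and $h+1$ have one coordinate each. Unspecified entries are zero. Let
\[
 t_{s,a}:=2^{2^{(s-1)p+a}}\qquad(1\le s\le h,\ 0\le a\le p),
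\]
so that $t_{1,0}=2$, $t_{s,a+1}=t_{s,a}^2$, $t_{s+1,0}=t_{s,p}$ and $t_{h,p}=\tau$.

\smallskip\noindent\emph{Rows.}
For $0\le a\le p$ there are three \emph{chain rows} $A_a,B_a,C_a$ of \emph{level} $a$. With $t=t_{s,a}$, their entries in slot $s\in\{1,\dots,h\}$ are
\[
 (t,1,1),\qquad(t,t,1),\qquad(t^2,t,1),
\]
respectively. In slots $0$ and $h+1$ their entries are $1$. There are also $2h+2$ \emph{auxiliary rows}:
\begin{itemize}
\item $O$, equal to $(1,1,1)$ in each of the slots $1,\dots,h$;
\item $O_s$ for $1\le s\le h$, equal to $(1,1,1)$ in slot $s$;
\item $Z_s$ for $1\le s<h$, equal to $(t_{s,p},0,1)$ in both slot $s$ and slot $s+1$;
\item $F$ and $F'$, equal to $(1,1,0)$ and $(1,0,1)$ in slot $1$.
\end{itemize}

\smallskip\noindent\emph{Columns.}
Suppose that two rows $X,X'$ are positive and proportional on two coordinates $i,j$. Then the \emph{comparison} $[X,X';i,j]:=X(j)e_i-X(i)e_j$ is orthogonal to both rows, and we say that it \emph{tests} them. We abbreviate $[X,X';(s,i),(s,j)]$ to $[X,X';ij]_s$. For $1\le s\le h$ and $0\le a<p$ we have the six comparisons
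\begin{equation}\label{eq:six}
\begin{gathered}
 {}[A_a,O_s;23]_s,\qquad[B_a,O_s;12]_s,\qquad[A_a,B_a;13]_s,\\
 {}[A_a,C_a;12]_s,\qquad[B_a,C_a;23]_s,\qquad[C_a,A_{a+1};13]_s .
\end{gathered}
\end{equation}
For $2\le b\le p+2h-1$ there are six \emph{chain columns} of level $b$. In slot $s\in\{1,\dots,h\}$ they carry the six vectors~\eqref{eq:six} with $a=b-2s$, provided that $0\le a<p$. In slots $0$ and $h+1$ their entries are $1$. There are also $5h-1$ \emph{auxiliary columns}:
\begin{itemize}
\item $[O,O_s;13]_s$ for $1\le s\le h$;
\item $[Z_s,A_p;13]_s$ and $[Z_s,A_0;13]_{s+1}$ for $1\le s<h$;
\item $[Z_s,O;(s,j),(s+1,j)]$ for $1\le s<h$ and $j\in\{1,3\}$;
\item $[F,O_1;12]_1$ and $[F',O_1;13]_1$;
\item the vector $(1,-1,-1)$ in slot $1$, which tests $F$, $F'$ and $A_0$.
\end{itemize}
In total there are $3p+2h+5$ rows and $6p+17h-13$ columns.

A \emph{test} is a triple $(k,\ell,J)$, where column $\ell$ carries one of the above vectors testing row $k$, and $J$ is the support of that vector. The inner product of row $k$ and column $\ell$ over the coordinates in $J$ is zero.

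\smallskip\noindent\emph{Weights.}
For $0\le s\le h+1$, multiply slot $s$ of each chain row of level $a$ by $\eps^{2sa}$, and slot $s$ of each chain column of level $b$ by $\eps^{2s^2-s-2sb}$. Auxiliary rows and columns have weight $1$. Let $W$ be the matrix of inner products of the weighted rows and columns.

For a chain row of level $a$ and a chain column of level $b$, slot $s$ contributes a fixed multiple of $\eps^{w(s)}$ to the inner product, where
\[
 w(s)=2s^2-s-2s(b-a),\qquad w(s+1)-w(s)=4s+1-2(b-a).
\]
Thus $w$ has the unique integer minimizer $\lceil(b-a)/2\rceil$, and it is strictly monotone on either side. This has two consequences.
\begin{enumerate}[(i)]
\item If $b-a\notin[1,2h]$, then slot $0$ or slot $h+1$ dominates, so the entry of $W$ is positive for small $\eps$.
\item For every test $(k,\ell,J)$ there is an integer $\omega$ such that the two weights multiply to $\eps^\omega$ on each coordinate in $J$, while every coordinate outside $J$ contributes $O(\eps^{\omega+1})$ to the inner product. In particular, the whole inner product is $O(\eps^{\omega+1})$.
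\end{enumerate}
For~(ii), note that a test of a chain row by a chain column in slot $s$ has $b-a\in\{2s-1,2s\}$. In all other tests, the coordinates outside $J$ contribute nothing. Here and below, implied constants may depend on everything except $\eps$.

\smallskip\noindent\emph{Nonnegativity.}
Partition the rows into classes. Each auxiliary row, and each of $A_0$ and $A_p$, is a class of its own. The other chain rows are classified by their letter and their level modulo $2h$. Counting empty ones, there are $8h+4$ classes. For each class $\kappa$ add one coordinate. In this coordinate, the rows in $\kappa$ have entry $1$, the other rows have entry $0$, and column $\ell$ has entry
\[
 \max\bigl(\{0\}\cup\{-W(k,\ell)\mid k\in\kappa\}\bigr).
\]
This defines $U_\eps\ge0$ and $V_\eps$. They satisfy $U_\eps V_\eps\ge0$ and~(a).

Property~(ii) still holds. Indeed, let $(k,\ell,J)$ be a test, and let $\kappa$ be the class of $k$. If $\kappa$ contains another row $k'$, then $k$ is a chain row, $\ell$ is a chain column, and their levels satisfy $b-a\in[1,2h]$. The level of $k'$ differs from $a$ by a nonzero multiple of $2h$, so $W(k',\ell)>0$ by~(i). Hence, for small $\eps$, the new coordinates contribute exactly $\max\{0,-W(k,\ell)\}=O(\eps^{\omega+1})$.

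\smallskip\noindent\emph{Passing to the limit.}
Suppose that $(\alpha,D)$-copies $(U',V')$ exist for a sequence $\eps\to0$. Divide each of their entries in the original $3h+2$ coordinates by the $\alpha$th power of its weight. Along a subsequence, the resulting vectors converge. The limit $\widehat X$ belonging to an unweighted row $X$ satisfies $\widehat X\sim_D|X|^\alpha$, and the limit columns have the same supports as the unweighted columns. For a test $(k,\ell,J)$, property~(ii) and the definition of a copy give
\[
 \sum_{i\in J}U'(k,i)V'(i,\ell)=(U'V')(k,\ell)-\sum_{i\notin J}U'(k,i)V'(i,\ell)=O(\eps^{\alpha(\omega+1)}).
\]
Dividing by $\eps^{\alpha\omega}$, we see that the inner product over $J$ of the limit vectors is zero. In particular, for each comparison $[X,X';i,j]$ that we used, $\widehat X$ and $\widehat X'$ are proportional on the coordinates $i,j$.

\smallskip\noindent\emph{The cross-ratio.}
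Define
\[
 \theta_{s,a}:=\frac{\widehat A_a(s,1)\,\widehat O_s(s,3)}{\widehat A_a(s,3)\,\widehat O_s(s,1)},
 \qquad\text{so that}\qquad\theta_{h,p}\sim_{D^4}\tau^\alpha .
\]
Scaling a coordinate in all rows, and inversely in all columns, changes neither these numbers nor the tests. To compute the $\theta_{s,a}$, we may therefore assume that $\widehat O_s$ equals $(1,1,1)$ in slot $s$.

Let $a<p$ and $\theta=\theta_{s,a}$. The first five comparisons in~\eqref{eq:six} show that, in slot $s$, the rows $\widehat A_a,\widehat B_a,\widehat C_a$ are multiples of $(\theta,1,1)$, $(\theta,\theta,1)$, $(\theta^2,\theta,1)$. The sixth then gives $\theta_{s,a+1}=\theta_{s,a}^2$.

Next, $\widehat O(s,1)=\widehat O(s,3)$ for all $s$. The two comparisons of $Z_s$ with $O$ therefore give the middle equality in
\[
 \theta_{s,p}=\frac{\widehat Z_s(s,1)}{\widehat Z_s(s,3)}=\frac{\widehat Z_s(s+1,1)}{\widehat Z_s(s+1,3)}=\theta_{s+1,0}.
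\]
The outer equalities come from the comparisons of $Z_s$ with $A_p$ and $A_0$.

Finally, in slot $1$ the rows $\widehat F$ and $\widehat F'$ are multiples of $(1,1,0)$ and $(1,0,1)$. So the limit of the last auxiliary column is a nonzero multiple of $(1,-1,-1)$, and its test of $A_0$ gives $\theta_{1,0}=2$.

Altogether $\theta_{h,p}=\tau$. Hence $\tau\sim_{D^4}\tau^\alpha$, that is, $D^4\ge\tau^{|\alpha-1|}$. This proves~(b).
\end{proof}

\section{Outlook}

For square matrices, the two theorems locate the precision at which a lower bound can first distinguish the positive semidefinite rank from the rank. Two cases remain open. When $n$ is much larger than $m$, we do not know whether the factor $\log(2r)$ in Theorem~\ref{thm:main} is needed. We have also made no attempt to optimize the number $34$, and we do not know the least rank for which the factor is doubly exponential.

Theorem~\ref{thm:sharp} only separates $r$ from $r+1$. How does the optimal factor decrease if a nonnegative matrix of rank $r$ may be approximated by a matrix of positive semidefinite rank $q>r$?

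Finally, Proposition~\ref{prop:kap} holds over $\QQ$, whereas our proof of Theorem~\ref{thm:main} uses the completeness of the field. For matrices without zeros, one can perturb the low-rank factors to rational ones. Is there a uniform factor over $\QQ$ for matrices with zeros?

\end{document}
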